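\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\Zn}{\mathbb{Z}_{\nu}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\GF}{\mathrm{GF}}

\begin{document}

\title{A Short Proof of a PIR Rate Theorem for Linearly Coded Distributed Storage With Noncolluding Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lin, Kumar, Rosnes, and Graell i Amat on private information retrieval (PIR) from noncolluding nodes, which derives an explicit PIR rate from any PIR achievable rate matrix of a linear storage code. The proof uses a new protocol in which a query is one uniformly random subset per file and all responses are given by one formula. The rate is attained exactly, over any finite field and with responses of fixed length. If the download is counted in expectation, a file size independent of the number of files suffices. Separately, we observe that the same authors' conjecture on the existence of capacity-achieving rate matrices follows from Edmonds' base packing theorem.
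\end{abstract}

\section{Introduction}
\label{sec:intro}

In private information retrieval (PIR), a problem that goes back to Chor \emph{et al.} \cite{CGKS95}, a user wants one of $f$ files held by $n$ nodes, and no single node may learn which one. The PIR rate is the size of the file divided by the size of the download. Its optimal value for noncolluding nodes was found in \cite{SJ17} for replicated storage, and in \cite{BU18} for a distributed storage system (DSS) based on a maximum distance separable (MDS) code. The latter value is called the MDS-PIR capacity.

Lin, Kumar, Rosnes, and Graell i Amat \cite{LKRG18} extended the achievability part of \cite{BU18} to arbitrary linear codes. Their main theorem \cite[Th.~1]{LKRG18} starts from $\nu$ sets of coordinates, each containing an information set, that cover every coordinate exactly $\kappa$ times. The incidence matrix of these sets is called a PIR achievable rate matrix. The theorem gives a PIR rate in terms of $\kappa/\nu$, and this rate equals the MDS-PIR capacity for suitable matrices of cyclic and Reed-Muller (RM) codes. The proof appears in \cite[Sec.~IV and App.~B]{KLRG19}. It runs $\kappa$ repetitions of $f$ rounds, passes side information from each round to the next through two interference matrices, and tracks the stripes in use with several counting functions. Privacy is obtained by balancing the number of sums over all combinations of files, interleaving the stripes, and shuffling the queries. We know of no other proof for a general rate matrix and finite $f$. In particular, the improved rate of \cite[Th.~5]{LKRG18b}, which we do not treat here, is obtained by deleting symbols from this same protocol.

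Simpler protocols are known in special cases when the download is counted in expectation. Tian, Sun, and Chen \cite{TSC19} gave one for replicated storage, and Zhu \emph{et al.} \cite{ZYQT19} and Zhou \emph{et al.} \cite{ZTSL19} extended it to MDS codes. These are the works closest to ours, and we take from them the idea of padding the files with zero stripes and omitting the sums that contain only padding. In their protocols the part of the query that concerns the requested file is shifted cyclically from node to node. The shift dictates the coordinate sets from which the user must decode, and the MDS property is invoked to show that they are information sets. A general rate matrix need not have such a cyclic structure.

In this paper, we prove \cite[Th.~1]{LKRG18} in full, in its original model with responses of fixed length. The new ingredient is a rule for ordering a set of stripes: zero stripe number $t$, if present, goes to position $t$. With this rule, the columns of the rate matrix, after a random row permutation, can themselves serve as the queries for the requested file. Of the $\nu$ rows, $\kappa$ then decode the interference and the others decode the file. A division of the rows between these two tasks also occurs in Protocol~2 of \cite{KLRG19}, which attains only the limiting rate for $f\to\infty$. To fix the response length we apply all translates of the query to separate blocks of stripes, in the spirit of the symmetrization in \cite[Sec.~5]{TSC19}.

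The resulting proof has no rounds, no enumeration of combinations of files, and no binomial sums, and it relies on no earlier result. It uses $(\nu-\kappa)\nu^f$ stripes, whereas the protocol in \cite{LKRG18} uses $\nu^f$; the theorem places no condition on this number. For expected download, $\nu-\kappa$ stripes are enough. In Section~\ref{sec:codes}, on which the proof does not depend, we determine when a rate matrix exists and thereby confirm \cite[Conj.~1]{LKRG18}.

Notation: We write $\Nat{a}\triangleq\{1,\ldots,a\}$, and $\Zn=\{0,\ldots,\nu-1\}$ for the integers modulo $\nu$. The translate of $\set{P}\subseteq\Zn$ by $s\in\Zn$ is $\set{P}+s\triangleq\{p+s\colon p\in\set{P}\}$. An $[n,k]$ code is a $k$-dimensional subspace of $\GF(q)^n$, where $k\geq1$, and the $j$-th coordinate of a codeword $\bm{c}$ is written $\bm{c}(j)$.

\section{Preliminaries and System Model}

This section fixes the terminology and recalls the model of \cite{LKRG18}.

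\subsection{Definitions}

\begin{definition}
An \emph{information set} of an $[n,k]$ code $\set{C}$ is a set of $k$ coordinates whose columns in a generator matrix of $\set{C}$ are linearly independent.
\end{definition}

Thus, a codeword is determined by its values on any set that contains an information set. The next notion is needed only in Section~\ref{sec:codes}.

\begin{definition}[Generalized Hamming weight \cite{Wei91}]
The \emph{support} $\chi(\set{D})$ of a subcode $\set{D}$ of $\set{C}$ consists of the coordinates at which some word of $\set{D}$ is nonzero. For $h\in\Nat{k}$, $d_h^{\set{C}}$ is the minimum of $|\chi(\set{D})|$ over all subcodes $\set{D}$ of dimension $h$.
\end{definition}

\subsection{System Model}

Each of the $f$ files is a $\beta\times k$ matrix over $\GF(q)$, where $\beta$ is a parameter of the protocol. Its rows are encoded by an $[n,k]$ code $\set{C}$ into $\beta$ codewords, which we call the \emph{stripes} of the file. Node $j\in\Nat{n}$ holds the $j$-th coordinate of every stripe of every file.

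\subsection{Privacy Model}

A user who wants file $m\in\Nat{f}$ sends each node a random query, generated independently of the files. The query specifies a $d\times\beta f$ matrix over $\GF(q)$, and the node returns the corresponding $d$ linear combinations of its symbols.

\begin{definition}
Such a scheme is a \emph{PIR protocol} for noncolluding nodes if it has the following two properties.
\begin{enumerate}
\item \emph{Privacy:} at each node, the distribution of the query is the same for all $m$.
\item \emph{Recovery:} the user, who knows $m$ and the queries, can always compute file $m$ from the responses.
\end{enumerate}
Its \emph{PIR rate} is $\mathsf{R}\triangleq\beta k/\mathsf{D}$, where $\mathsf{D}=nd$ is the download.
\end{definition}

Unless stated otherwise, $d$ is a constant. When we speak of \emph{expected download}, $d$ may depend on the query and $\mathsf{D}$ is the mean total number of symbols returned. For $k<n$, the MDS-PIR capacity \cite{BU18} is
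\begin{equation}
\mathsf{C}_f=\frac{n-k}{n}\left[1-\Bigl(\frac{k}{n}\Bigr)^f\right]^{-1}.
\label{eq:capacity}
\end{equation}

\section{A PIR Protocol With Random Subsets as Queries}
\label{sec:protocol}

In this section, we recall the hypothesis of the theorem, describe the protocol, and prove that it has the required rate.

\subsection{PIR Achievable Rate Matrix}

\begin{definition}[\cite{LKRG18}]
A \emph{PIR achievable rate matrix} $\bm{\Lambda}_{\kappa,\nu}$ for an $[n,k]$ code $\set{C}$ is a binary $\nu\times n$ matrix in which every column has exactly $\kappa$ ones and the support of every row contains an information set of $\set{C}$.
\end{definition}

We index the rows by $\Zn$ and let $\set{A}_j\subseteq\Zn$ be the support of column $j$, so that $|\set{A}_j|=\kappa\geq1$. Throughout this section $\kappa<\nu$.\footnote{For $\kappa=\nu$ the expression \eqref{eq:rate} below is undefined. Its limit as $\kappa/\nu\to1$ is $k/(nf)$, the rate of downloading everything.} Put $\set{K}\triangleq\{0,\ldots,\kappa-1\}\subset\Zn$.

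\begin{definition}
\label{def:listing}
Let $\set{P}$ be a $\kappa$-subset of $\Zn$. Its \emph{aligned listing} $(\set{P}[t])_{t\in\set{K}}$ is the ordering of its elements in which
\begin{equation}
\set{P}[t]=t\quad\text{for all }t\in\set{P}\cap\set{K},
\label{eq:aligned}
\end{equation}
and the other elements of $\set{P}$ fill the free positions in increasing order.
\end{definition}

\begin{example}
\label{ex:matrix}
As in \cite{LKRG18}, take the $[5,3]$ code with codewords $(x_1,x_2,x_3,x_1+x_2,x_3)$ and the matrix
\begin{equation*}
\bm{\Lambda}_{2,3}=
\begin{pmatrix}
0&1&1&1&1\\
1&0&0&1&1\\
1&1&1&0&0
\end{pmatrix}.
\end{equation*}
Here $\set{A}_1=\{1,2\}$, $\set{A}_2=\set{A}_3=\{0,2\}$, and $\set{A}_4=\set{A}_5=\{0,1\}$. The aligned listings of these three sets are $(2,1)$, $(0,2)$, and $(0,1)$.
\end{example}

\subsection{PIR Protocol}
\label{sec:steps}

The protocol uses $\beta=(\nu-\kappa)\nu^f$ stripes and has three steps.

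\subsubsection*{$\mathsf{Step~1}$. Labeling the Stripes}
The stripes of file $i\in\Nat{f}$ are given fixed public labels $\bm{c}^{(i)}_{\bm{s},u}$, where $\bm{s}=(s_1,\ldots,s_f)\in\Zn^f$ is the \emph{block} and $u\in\Zn\setminus\set{K}$. For $u\in\set{K}$ we define $\bm{c}^{(i)}_{\bm{s},u}\triangleq\bm{0}$. These zero stripes are not stored.

\subsubsection*{$\mathsf{Step~2}$. Queries}
To retrieve file $m$, the user draws, uniformly and independently, a permutation $\pi$ of $\Zn$ and a $\kappa$-subset $\set{P}_i$ of $\Zn$ for each $i\neq m$. The query to node $j$ is
\begin{equation}
\bigl(\set{P}_1,\ldots,\set{P}_{m-1},\pi(\set{A}_j),\set{P}_{m+1},\ldots,\set{P}_f\bigr).
\label{eq:query}
\end{equation}

\subsubsection*{$\mathsf{Step~3}$. Responses}
On receiving $(\set{Q}_1,\ldots,\set{Q}_f)$, node $j$ returns, in a fixed order, the sums
\begin{equation}
r_j(\bm{s},t)=\sum_{i=1}^{f}\bm{c}^{(i)}_{\bm{s},\,(\set{Q}_i+s_i)[t]}(j),
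\quad \bm{s}\in\Zn^f,\ t\in\set{K},
\label{eq:response}
\end{equation}
but skips those for which $t\in\set{Q}_i+s_i$ for all $i\in\Nat{f}$.

\subsection{Achievable PIR Rate}

\begin{theorem}[{\cite[Th.~1]{LKRG18}}]
\label{thm:main}
Let $f\geq1$ files be stored on noncolluding nodes with an $[n,k]$ code $\set{C}$ that has a PIR achievable rate matrix $\bm{\Lambda}_{\kappa,\nu}$, $\kappa<\nu$. Then there is a PIR protocol of rate
\begin{equation}
\mathsf{R}=\frac{(\nu-\kappa)k}{\kappa n}\left[1-\Bigl(\frac{\kappa}{\nu}\Bigr)^f\right]^{-1}.
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{IEEEproof}
We verify this for the scheme of Section~\ref{sec:steps}.

\emph{Privacy.} The set $\pi(\set{A}_j)$ is a uniformly random $\kappa$-subset of $\Zn$, independent of the sets $\set{P}_i$. Hence, for every $m$, the query \eqref{eq:query} is uniform over all $f$-tuples of $\kappa$-subsets. The matrix that Step~3 applies to the stored symbols is a function of this tuple alone.

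\emph{Rate.} The sum $r_j(\bm{s},t)$ is skipped exactly when $t-s_i\in\set{Q}_i$ for all $i$. For each $t\in\set{K}$, this holds for $\kappa^f$ of the $\nu^f$ blocks. So every node returns exactly $d=\kappa(\nu^f-\kappa^f)$ symbols, and
\begin{equation*}
\frac{\beta k}{nd}=\frac{(\nu-\kappa)\nu^fk}{n\kappa(\nu^f-\kappa^f)},
\end{equation*}
which is \eqref{eq:rate}.

\emph{Recovery.} By \eqref{eq:aligned}, a skipped sum involves only zero stripes, so the user knows all the sums \eqref{eq:response}. Fix a block $\bm{s}$ and put $\set{B}_j\triangleq\pi(\set{A}_j)+s_m$. Since $v\mapsto\pi(v)+s_m$ permutes $\Zn$, each of the sets
\begin{equation*}
\set{S}_u\triangleq\{j\in\Nat{n}\colon u\in\set{B}_j\},\quad u\in\Zn,
\end{equation*}
is the support of a row of $\bm{\Lambda}_{\kappa,\nu}$, and so contains an information set. For $t\in\set{K}$ we have
\begin{equation}
r_j(\bm{s},t)=\bm{z}_t(j)+\bm{c}^{(m)}_{\bm{s},\,\set{B}_j[t]}(j),
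\label{eq:split}
\end{equation}
where $\bm{z}_t\triangleq\sum_{i\neq m}\bm{c}^{(i)}_{\bm{s},\,(\set{P}_i+s_i)[t]}$ is a codeword that does not depend on $j$. If $j\in\set{S}_t$, then $\set{B}_j[t]=t$ by \eqref{eq:aligned}, and the last term of \eqref{eq:split} is zero. Thus the user knows $\bm{z}_t$ on $\set{S}_t$, and hence everywhere. Subtracting it in \eqref{eq:split}, for every $t\in\set{K}$, gives $\bm{c}^{(m)}_{\bm{s},u}(j)$ for all $j\in\Nat{n}$ and $u\in\set{B}_j$. Thus the user knows each stripe $\bm{c}^{(m)}_{\bm{s},u}$ on $\set{S}_u$, and hence everywhere.
\end{IEEEproof}

\begin{example}
In Example~\ref{ex:matrix}, let $f=2$ and $m=1$, and suppose that $\pi$ is the identity and $\set{P}_2=\{0,2\}$. The block $\bm{s}=(0,0)$ contains one stored stripe $\bm{a}$ of the first file and one stored stripe $\bm{b}$ of the second. The responses for this block are
\begin{equation*}
\begin{array}{c|cc}
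\text{node}&t=0&t=1\\\hline
1&\bm{a}(1)&\bm{b}(1)\\
2&\text{skipped}&\bm{a}(2)+\bm{b}(2)\\
3&\text{skipped}&\bm{a}(3)+\bm{b}(3)\\
4&\text{skipped}&\bm{b}(4)\\
5&\text{skipped}&\bm{b}(5)
\end{array}
\end{equation*}
The user decodes $\bm{b}$ from $\set{S}_1=\{1,4,5\}$ and then $\bm{a}$ from $\set{S}_2=\{1,2,3\}$. Over all nine blocks each node returns $10$ symbols, so the rate is $27/50$.
\end{example}

The blocks serve only to make the response length constant. Keeping just one of them gives the following.

\begin{corollary}
\label{cor:small}
Under the assumptions of Theorem~\ref{thm:main}, and with expected download, the rate \eqref{eq:rate} is achievable with $\beta=\nu-\kappa$ stripes.
\end{corollary}

\begin{IEEEproof}
Use only the block $\bm{s}=\bm{0}$. The proofs of privacy and recovery are unchanged. The sum $r_j(\bm{0},t)$ is skipped when $t$ lies in each of $f$ independent uniformly random $\kappa$-subsets, which has probability $(\kappa/\nu)^f$. Hence $\mathsf{D}=n\kappa[1-(\kappa/\nu)^f]$.
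\end{IEEEproof}

\section{MDS-PIR Capacity-Achieving Codes}
\label{sec:codes}

If $\kappa/\nu=k/n<1$, then \eqref{eq:rate} equals \eqref{eq:capacity}. For this reason, a code that has a rate matrix with $\kappa/\nu=k/n$ is called \emph{MDS-PIR capacity-achieving} in \cite{LKRG18}. In this section, we identify these codes. We begin with the known sufficient condition, whose short proof is included only for completeness.

\begin{proposition}[{\cite[Th.~3]{LKRG18}}]
\label{prop:aut}
Let $\sigma_1,\ldots,\sigma_n$ be coordinate permutations that preserve an $[n,k]$ code $\set{C}$ and satisfy $\{\sigma_1(j),\ldots,\sigma_n(j)\}=\Nat{n}$ for each $j\in\Nat{n}$. Then $\set{C}$ has a rate matrix $\bm{\Lambda}_{k,n}$.
\end{proposition}

\begin{IEEEproof}
Fix an information set $\set{I}$ and take the information sets $\sigma_1(\set{I}),\ldots,\sigma_n(\set{I})$ as row supports. The weight of column $l$ is the number of pairs $(u,j)$ with $j\in\set{I}$ and $\sigma_u(j)=l$. There is one such pair for each $j\in\set{I}$, so the weight is $k$.
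\end{IEEEproof}

The proposition applies to cyclic codes, using the cyclic shifts, and to RM codes, using the translations of the space of evaluation points.

For an exact criterion we use Edmonds' base packing theorem \cite{Edm65}, in the following form. \emph{A finite family $\set{E}$ of vectors spanning $\GF(q)^k$, repetitions allowed, contains $\nu$ pairwise disjoint bases if and only if every subfamily $\set{F}$ satisfies}
\begin{equation}
|\set{E}\setminus\set{F}|\geq\nu\,(k-\operatorname{rank}\set{F}).
\label{eq:edmonds}
\end{equation}
The next theorem is its translation into the language of codes.

\begin{theorem}
\label{thm:exist}
Let $1\leq\kappa\leq\nu$ be integers. An $[n,k]$ code $\set{C}$ has a PIR achievable rate matrix $\bm{\Lambda}_{\kappa,\nu}$ if and only if
\begin{equation}
\kappa\,d_h^{\set{C}}\geq\nu h\quad\text{for all }h\in\Nat{k}.
\label{eq:ghw}
\end{equation}
\end{theorem}

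\begin{IEEEproof}
Suppose that the matrix exists, and let $\set{D}$ be a subcode of dimension $h$ with $|\chi(\set{D})|=d_h^{\set{C}}$. Restriction to an information set is injective on $\set{D}$, so every information set meets $\chi(\set{D})$ in at least $h$ coordinates. Counting the ones in the columns indexed by $\chi(\set{D})$ gives \eqref{eq:ghw}.

Conversely, assume \eqref{eq:ghw}, and let $\set{E}$ consist of $\kappa$ copies of each column of a generator matrix. Let $\set{F}\subseteq\set{E}$ have rank $k-h$. If $h=0$, then \eqref{eq:edmonds} is trivial. Otherwise, the messages orthogonal to all vectors of $\set{F}$ encode to a subcode of dimension $h$. Its support has at least $d_h^{\set{C}}$ coordinates, and $\set{F}$ contains no copy of the corresponding columns. So $|\set{E}\setminus\set{F}|\geq\kappa d_h^{\set{C}}\geq\nu h$, which is \eqref{eq:edmonds}. Therefore $\set{E}$ contains $\nu$ disjoint bases. They give $\nu$ information sets that use each coordinate at most $\kappa$ times. Take these as row supports, and add ones until every column has weight $\kappa$.
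\end{IEEEproof}

\begin{corollary}
\label{cor:conj}
An $[n,k]$ code $\set{C}$ has a rate matrix with $\kappa/\nu=k/n$ if and only if $d_h^{\set{C}}\geq nh/k$ for all $h\in\Nat{k}$. If this holds and $k<n$, then $\mathsf{C}_f$ is achievable, and with expected download it is achievable with $\beta=(n-k)/\gcd(n,k)$ stripes.
\end{corollary}

\begin{IEEEproof}
The equivalence is Theorem~\ref{thm:exist} for $\kappa/\nu=k/n$. That theorem allows the choice $\kappa=k/\gcd(n,k)$ and $\nu=n/\gcd(n,k)$, to which we apply Theorem~\ref{thm:main} and Corollary~\ref{cor:small}.
\end{IEEEproof}

The equivalence in Corollary~\ref{cor:conj} is \cite[Conj.~1]{LKRG18}, and its ``only if'' part is \cite[Th.~2]{LKRG18}. In matroid theory the condition is well known under the name of uniform density; see, e.g., \cite{DM23}. The number of stripes in the corollary is the one obtained for MDS codes in \cite{ZYQT19,ZTSL19}. By Proposition~\ref{prop:aut}, it also suffices, with expected download, for all cyclic and RM codes with $k<n$.

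\section{Conclusion}

We reproved the PIR rate theorem of \cite{LKRG18} for linearly coded storage with noncolluding nodes. Once each zero stripe is tied to its own position in the response, privacy follows from the uniformity of the query, the rate from a single count, and recovery from decoding one codeword per row of the rate matrix in each block. With expected download, one block of $\nu-\kappa$ stripes already gives the same rate. We also deduced from Edmonds' theorem that the generalized Hamming weights of a code decide for which parameters it has a rate matrix.

\end{document}
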